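\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\trans}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}

\newtheorem{theorem}{Theorem}
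\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}[definition]{Condition}

\begin{document}

\title{A Note on the Dimension Dependence of Burkholder's Inequality\\ for Vector Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $d$-dimensional normed space of type $p$ and cotype $q$ has UMD constant at most $d^{\theta/(1+\theta)}$, where $\theta=1/p-1/q$, up to logarithms and the type and cotype constants. The exponent is optimal for every $\theta\le 1/2$. In particular, it equals $1/3$ for spaces of type $2$ and for spaces of cotype $2$, where comparison with a Euclidean norm gives $1/2$.
\end{abstract}

\section{Introduction}
A recurring task in probability is to decide how much a bound for vector martingales has to depend on the dimension. \citet{jin} study this question for the following class, which we define for an arbitrary norm $\norm{\cdot}$ on $\R^d$.
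\begin{definition}
A zero-mean random vector $X$ is \emph{norm-subGaussian}, or $\mathrm{nSG}(\sigma)$, if $\Pr(\norm{X}\ge t)\le 2e^{-t^2/(2\sigma^2)}$ for all $t\ge0$.
\end{definition}
For Euclidean martingales with such increments they prove a Hoeffding inequality containing $\log d$, and they ask whether this term can be removed. It can be, in every $2$-smooth norm \citep{ks,pinelis,jn}. Bounds of this kind use only the sizes of the increments. They miss any additional cancellation, but they remain valid when increments are damped, dropped or reversed according to the past. We ask how much of this stability is left when all we know is that the \emph{sum} is concentrated. The answer is governed by the best constant in Burkholder's inequality.
\begin{definition}
The \emph{UMD constant} of the norm is the least $\beta$ such that, for all martingale differences $X_i\in\R^d$ and all predictable weights $a_i\in[-1,1]$,
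\[
\E\Big\|\sum_i a_iX_i\Big\|^2\le\beta^2\,\E\Big\|\sum_i X_i\Big\|^2 .
\]
\end{definition}
\begin{definition}
For $1\le p\le2\le q\le\infty$, the \emph{type} and \emph{cotype} constants are the least $T_p$ and $C_q$ such that, for all fixed vectors $x_i$ and independent uniform signs $\eps_i$,
\[
C_q^{-1}\Big(\sum_i\norm{x_i}^q\Big)^{1/q}\le\Big(\E\Big\|\sum_i\eps_ix_i\Big\|^2\Big)^{1/2}\le T_p\Big(\sum_i\norm{x_i}^p\Big)^{1/p}.
\]
We write $\theta=1/p-1/q$. Every norm has $T_1=C_\infty=1$.
\end{definition}
A Euclidean norm has $\beta=1$, so $\beta$ is at most the Banach--Mazur distance to Euclidean space. This distance is at most $\sqrt d$ by John's theorem, and is $O(T_pC_qd^{\theta})$ by the quantitative form of Kwapie\'n's theorem \citep[see][]{tj}. We know of no better general bound on $\beta$. In the other direction, type and cotype do not keep $\beta$ bounded \citep{pisier75,bourgain,px}, and the iterated $L_p(L_q)$ spaces of \citet{qiu} show that it can grow like some power of $d$. Recently \citet{lvn} used $2^n$-dimensional spaces to find the sharp relation between $\beta$ and the norm of the Hilbert transform. In this note we prove that every norm satisfies
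\begin{equation}\label{eq:main}
\beta\le c\,\log^5(2d)\,(T_pC_q)^{\frac1{1+\theta}}\,d^{\frac{\theta}{1+\theta}}
\end{equation}
with an absolute constant $c$. This lowers the Euclidean exponent $\min\{\theta,1/2\}$ for every $0<\theta<1$. We also prove that \eqref{eq:main} is attained, up to logarithms, for every pair $(p,q)$ with $\theta\le1/2$.

\textbf{Organization}: Section~\ref{sec:tools} collects facts on quadratic variation. Section~\ref{sec:upper} proves \eqref{eq:main} and the resulting tail bound, and Section~\ref{sec:lower} constructs the matching norms. Section~\ref{sec:conc} states what remains open.

\section{Quadratic Variation and Gaussian Vectors}\label{sec:tools}
Throughout, $d\ge2$, $\iota=\log(2d)$, and $\lesssim$ and $O(\cdot)$ hide absolute constants. The Euclidean norm is $|\cdot|$ and the dual of $\norm{\cdot}$ is $\norm{\cdot}_*$. For a standard Gaussian vector $g$ and a $d\times d$ matrix $\A$, put
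\[
\ell(\A)=(\E\norm{\A g}^2)^{1/2},\qquad \ell_*(\A)=(\E\norm{\A g}_*^2)^{1/2}.
\]
Both are monotone in $\A\A\trans$. In particular $\norm{x}\le\ell(\I)|x|$. Continuous martingales start at $0$ and are bounded in $L_2$. We write $[M]_t$ for the matrix of covariations of $M$, and omit the time index when $t=\infty$. We use two standard consequences of Pisier's logarithmic bound on the $K$-convexity constant.

\begin{theorem}[{see \citealp{pisier89,tj}}]\label{thm:pisier}
For every norm on $\R^d$, we have $\ell(\I)\lesssim\iota\sup\{\tr\B:\ell_*(\B)\le1\}$. The dual norm has type $q'$ constant $O(\iota\, C_q)$, where $1/q+1/q'=1$.
\end{theorem}

The first part of the next lemma is a well-known comparison. The second part says that a martingale of small norm cannot have large quadratic variation in many directions.

\begin{lemma}\label{lem:gauss}
Let $S$ be a continuous martingale in $\R^d$ and let $\A$ be a $d\times d$ matrix.
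\begin{enumerate}
\item If $[S]\preceq b\I$ almost surely, then $\E\norm{\A S}^2\le b\,\ell(\A)^2$.
\item $\E\log\det(\I+\A\trans[S]\A)\le(\E\norm{S}^2)^{1/2}\,\ell_*(\A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S'=S+(b\I-[S])^{1/2}g$ with $g$ independent of the martingale. The exponential martingale gives $\E e^{\la v,S'\ra}=e^{b|v|^2/2}$, so $S'\sim N(0,b\I)$. Jensen's inequality gives part 1.

For part 2, let $Y=\A\trans S$, $\W_t=\I+[Y]_t$ and $H=\int\W_t^{-1}dY_t$. Then $[H]=\int\W_t^{-1}d\W_t\W_t^{-1}=\I-\W_\infty^{-1}\preceq\I$, and
\[
\E\la S,\A H\ra=\E\la Y,H\ra=\E\int\tr(\W_t^{-1}d\W_t)=\E\log\det\W_\infty .
\]
Apply Cauchy--Schwarz and then part 1 for the dual norm.
\end{proof}
Taking $S$ to be a Brownian motion on $[0,1]$ shows that for every fixed $\Gamma\succeq0$,
\begin{equation}\label{eq:fixed}
\log\det(\I+\A\trans\Gamma\A)\le\ell(\Gamma^{1/2})\,\ell_*(\A).
\end{equation}

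We also need to pass between a sum of matrices and its compensator. Part 1 below is the matrix Chernoff argument of \citet{tropp}.

\begin{lemma}\label{lem:comp}
Let $\V_j\succeq0$ be adapted $d\times d$ matrices with $\E\tr\sum_j\V_j<\infty$, and let $\bC_j=\E[\V_j|\F_{j-1}]$.
\begin{enumerate}
\item If all $\V_j\preceq\I$, then $\sum_j\V_j\preceq t\I+2\sum_j\bC_j$ with probability at least $1-de^{-t}$.
\item If $\Gamma\succ0$ is fixed and $\tr\big((\Gamma+\sum_{i<j}\bC_i)^{-1}\V_j\big)\le1$ for all $j$, then
\[
\E\log\det\Big(\I+\Gamma^{-1}\sum_j\bC_j\Big)\le4\,\E\log\det\Big(\I+\Gamma^{-1}\sum_j\V_j\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
In part 1, $e^{\V_j}\preceq\I+2\V_j$, so $\log\E[e^{\V_j}|\F_{j-1}]\preceq2\bC_j$. Lieb's theorem gives $\E\tr e^{\A+\Y}\le\tr e^{\A+\log\E e^{\Y}}$ for fixed symmetric $\A$ and random symmetric $\Y$. Iterating it and using Fatou's lemma, $\E\tr\exp\sum_j(\V_j-2\bC_j)\le d$. Apply Markov's inequality.

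In part 2, put $\Y_j=\Gamma+\sum_{i\le j}(\bC_i+\V_i)$ and $\Y'_j=\Gamma+\sum_{i\le j}\V_i$. By concavity of $\log\det$, the left side is at most
\[
\E\log\det(\Gamma^{-1}\Y_\infty)\le\E\sum_j\tr\big(\Y_{j-1}^{-1}(\bC_j+\V_j)\big)=2\,\E\sum_j\tr(\Y_{j-1}^{-1}\V_j).
\]
Each term is at most $\min\{1,\tr((\Y'_{j-1})^{-1}\V_j)\}$. Now telescope, using
\begin{equation}\label{eq:tele}
\min\{1,\tr(\Y^{-1}\V)\}\le2\log\det(\I+\Y^{-1}\V)\qquad(\Y\succ0,\ \V\succeq0).
\end{equation}
This holds because $\min\{1,x\}\le2\log(1+x)$ and $1+\tr(\Y^{-1}\V)\le\det(\I+\Y^{-1}\V)$.
\end{proof}

The last lemma of this section finds a fixed matrix that stands in for a sum of $L$ random ones. Its definition is in the spirit of the radial isotropic position of \citet{forster}.

\begin{lemma}\label{lem:reg}
Let $L\ge2$, and let $\bR^{(1)},\dots,\bR^{(L)}$ be independent copies of an integrable random matrix $\bR\succeq\bR_0$, where $\bR_0\succ0$ is fixed. Suppose that
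\[
\E\log\det\Big(\I+\A\trans\sum_k\bR^{(k)}\A\Big)\le w\,\ell_*(\A)\qquad\text{for all }\A .
\]
Then there is a fixed $\W\succeq(L-1)\bR_0$ with $\E(\W+\bR)^{-1}=(1-1/L)\W^{-1}$ and $\ell(\W^{1/2})\lesssim\iota^2w$.
\end{lemma}
\begin{proof}
Consider $\E\log\det(\W+\bR)-(1-1/L)\log\det\W$. If $\bR_0\succeq\eta\I$ with $\eta>0$, this is at least $\sum_i[\log(\lambda_i+\eta)-(1-1/L)\log\lambda_i]$, where the $\lambda_i$ are the eigenvalues of $\W$. So it tends to infinity if some $\lambda_i$ tends to $0$ or $\infty$, and it has a minimizer. Stationarity gives the stated identity. The identity implies $(1-1/L)\W^{-1}\preceq(\W+\bR_0)^{-1}$, that is, $\W\succeq(L-1)\bR_0$.

The hypothesis is invariant under linear changes of coordinates, so assume $\W=\I$. The matrices $\Q_k=\I-(\I+\bR^{(k)})^{-1}$ satisfy $0\preceq\Q_k\preceq\I$, $\Q_k\preceq\bR^{(k)}$ and $\E\Q_k=\I/L$. Let $\bP$ be an orthogonal projection of rank $m$ and let $\Q=\bP\sum_k\Q_k\bP$. Then $\E\tr\Q=m$, and $\E\tr\Q^2\le2m$ by independence. Since $\log(1+x)\ge x/2-x^2/8$ for $x\ge0$,
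\[
m/4\le\E\log\det(\I+\Q)\le w\,\ell_*(\bP).
\]
Now let $\ell_*(\B)\le1$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $\B$. We have $\B\B\trans\succeq s_m^2\bP$ for some $\bP$ of rank $m$, so $s_m\le1/\ell_*(\bP)\le4w/m$. Hence $\tr\B\lesssim\iota w$, and Theorem~\ref{thm:pisier} applies.
\end{proof}

\section{Martingale Transforms in a General Norm}\label{sec:upper}
We first treat bounded martingales in continuous time.
\begin{condition}\label{cond}
$M$ and $Z$ are continuous martingales in $\R^d$ for the same filtration. They satisfy $\norm{M_t}\le1$ and $[Z]_t-[Z]_s\preceq[M]_t-[M]_s$ for all $s\le t$.
\end{condition}

The proof cuts time into about $d/L$ epochs and splits $Z$ into two parts. One part costs $O(1)$ per epoch. The other is so small that a sum of $L$ independent copies of it is dominated by a Gaussian vector, whose norm is in turn controlled by a sum of $L$ copies of $M$. Counting epochs by a determinant is borrowed from linear bandits \citep{aps}, and the splitting resembles online debiasing \citep{deshpande}.

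\begin{lemma}\label{lem:main}
Under Condition~\ref{cond}, for every integer $2\le L\le d$,
\[
\E\norm{Z}\lesssim\iota^5\,T_pC_q\,L^{\theta}+\iota\,d/L .
\]
\end{lemma}
\begin{proof}
Let $\V=[M]$ and $w=T_pL^{1/p}$. Superscripts $(k)$, for $k\le L$, denote independent copies. Lemma~\ref{lem:gauss} applied to $S=\sum_k\eps_kM^{(k)}$ gives
\begin{equation}\label{eq:copies}
\E\log\det\Big(\I+\A\trans\sum_k\V^{(k)}\A\Big)\le w\,\ell_*(\A)\qquad\text{for all }\A.
\end{equation}

\emph{Step 1: a first regularizer.} By John's theorem, choose coordinates with $|x|\le\norm{x}\le\sqrt d\,|x|$. Then $\E\tr\V\le1$ and $\ell(\I)\le d$. The function $\log\det(\I+\cdot)$ is subadditive on positive semidefinite matrices. So by \eqref{eq:fixed} and \eqref{eq:copies}, Lemma~\ref{lem:reg} applies to $\bR=\V+d^{-3}\I$ with constant $2w$. It gives $\W_1\succeq d^{-3}\I$ with
\[
\ell(\W_1^{1/2})\lesssim\iota^2w,\qquad \E\tr\big(\bR(\W_1+\bR)^{-1}\big)=d/L .
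\]
Apply the inequality $\log(1+x)\le2\log(1+d^3)\frac{x}{1+x}+d^{-3}x$ to the eigenvalues of $\W_1^{-1}\bR$. Since $\E\tr(\W_1^{-1}\bR)\le2d^3$, we obtain
\[
r:=\E\log\det(\I+\W_1^{-1}\V)\lesssim\iota\,d/L .
\]

\emph{Step 2: epochs.} Start from $\tau_0=0$ and $\bU_0=\W_1$. Let $\tau_j$ be the first time $t\ge\tau_{j-1}$ at which $\tr\big(\bU_{j-1}^{-1}([M]_t-[M]_{\tau_{j-1}})\big)=1$, or $\infty$ if there is none. Put
\[
\V_j=[M]_{\tau_j}-[M]_{\tau_{j-1}},\qquad\bC_j=\E[\V_j|\F_{\tau_{j-1}}],\qquad\bU_j=\bU_{j-1}+\bC_j .
\]
Then $\tr(\bU_{j-1}^{-1}\V_j)\le1$, with equality when $\tau_j<\infty$. By \eqref{eq:tele} and Lemma~\ref{lem:comp},
\begin{equation}\label{eq:epochs}
\E\sum_j\tr(\bU_{j-1}^{-1}\V_j)=\E\sum_j\tr(\bU_{j-1}^{-1}\bC_j)\le8r .
\end{equation}
Thus the number of epochs $N=\#\{j\ge1:\tau_{j-1}<\infty\}$ has $\E N\le1+8r$. Because $\norm{M_t}\le1$, every $f\in\R^d$ satisfies $f\trans\bC_jf\le\norm{f}_*^2$. So $\bC=\sum_j\bC_j$ satisfies
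\begin{equation}\label{eq:weak}
f\trans\bC f\le N\norm{f}_*^2\qquad\text{for all $f$ simultaneously.}
\end{equation}
This uniform bound is the reason for replacing $\V$ by $\bC$.

\emph{Step 3: a regularizer for $\bC$.} List the epochs of the $L$ copies in one sequence: all first epochs, then all second epochs, and so on. In the product filtration, $\V_j^{(k)}$ has conditional mean $\bC_j^{(k)}$. Fix $\A$ and put $\Gamma=\I+2\A\trans\W_1\A$. Since $\A(\I+\A\trans\bU\A)^{-1}\A\trans\preceq\bU^{-1}$ for every $\bU\succ0$, part 2 of Lemma~\ref{lem:comp} applies to the matrices $\A\trans\V_j^{(k)}\A$. Together with \eqref{eq:fixed} and \eqref{eq:copies}, it gives
\[
\E\log\det\Big(\Gamma+\A\trans\sum_k\bC^{(k)}\A\Big)\le\log\det\Gamma+4w\,\ell_*(\A)\lesssim\iota^2w\,\ell_*(\A).
\]
Hence Lemma~\ref{lem:reg} applies to $\bR=\bC+\W_1/(L-1)$ and yields some $\W\succeq\W_1$. Change coordinates so that $\W=\I$. Then
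\begin{equation}\label{eq:flat}
\W_1\preceq\I,\qquad\ell(\I)\lesssim\iota^4w,\qquad\E\big[\I-(\I+\bC)^{-1}\big]\preceq\I/L .
\end{equation}

\emph{Step 4: splitting $Z$.} Let $\Delta_j=Z_{\tau_j}-Z_{\tau_{j-1}}$, whose conditional covariance is at most $\bC_j$. The matrix $\B_j=\I+\sum_{i\le j}\bC_i$ is known at time $\tau_{j-1}$, and $\B_j\succeq\bU_{j-1}$. With $H_i=\sum_{j\ge i}\B_j^{-1}\Delta_j$, we have
\[
Z=\sum_j\B_j\B_j^{-1}\Delta_j=H_1+\sum_i\bC_iH_i .
\]
By \eqref{eq:weak} and Cauchy--Schwarz, $\norm{\sum_i\bC_iH_i}^2\le N\sum_iH_i\trans\bC_iH_i$. Orthogonality of martingale differences and \eqref{eq:epochs} give
\[
\E\sum_iH_i\trans\bC_iH_i=\E\sum_j\Delta_j\trans\B_j^{-1}(\B_j-\I)\B_j^{-1}\Delta_j\le\E\sum_j\tr(\B_j^{-1}\bC_j)\le8r .
\]
Therefore $\E\norm{\sum_i\bC_iH_i}\le1+8r\lesssim\iota d/L$.

\emph{Step 5: the Gaussian part.} The vector $H_1$ is the final value of a continuous martingale whose quadratic variation is at most $\Q=\sum_j\B_j^{-1}\V_j\B_j^{-1}$. Each summand has trace at most $1$. The compensator of $\Q$ is
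\[
\bar\Q=\sum_j\B_j^{-1}\bC_j\B_j^{-1}\preceq\sum_j(\B_{j-1}^{-1}-\B_j^{-1})=\I-(\I+\bC)^{-1}.
\]
So $\bar\Q\preceq\I$, and $\E\bar\Q\preceq\I/L$ by \eqref{eq:flat}. Apply part 1 of Lemma~\ref{lem:comp} twice with $t=\log(2d^2)$: once to the summands of all the $\Q^{(k)}$, and once to the independent matrices $\bar\Q^{(k)}$. Outside an event of probability $1/d$,
\[
\sum_k\Q^{(k)}\preceq t\I+2\sum_k\bar\Q^{(k)}\preceq(3t+4)\I .
\]
Let $Y=\sum_k\eps_kH_1^{(k)}$, and let $Y'$ be the value of this martingale when stopped as soon as the top eigenvalue of its quadratic variation exceeds $3t+4$. Lemma~\ref{lem:gauss} gives $\E\norm{Y'}\lesssim\sqrt\iota\,\ell(\I)$. Also $\Pr(Y\ne Y')\le1/d$ and $\E|Y-Y'|^2\le\E|Y|^2\le d$, so $\E\norm{Y-Y'}\le\ell(\I)$. Finally, cotype and Kahane's inequality give
\[
L^{1/q}\,\E\norm{H_1}\le\E\Big(\sum_k\norm{H_1^{(k)}}^q\Big)^{1/q}\lesssim C_q\,\E\norm{Y}\lesssim\iota^5\,C_qT_pL^{1/p}.\qedhere
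\]
\end{proof}

We now use two standard facts \citep[Section 4.2]{hvnvw}. Up to an absolute factor, it suffices to test $\beta$ on dyadic martingales $\sum_i\eps_ix_i$ with $x_i=x_i(\eps_1,\dots,\eps_{i-1})$. For $m\ge2$, the $L_m$ version of Burkholder's inequality holds with constant $O(m\beta)$.

\begin{theorem}[Upper bound]\label{thm:upper}
For every norm on $\R^d$ and all $1\le p\le2\le q\le\infty$,
\[
\beta\lesssim\iota^5\,(T_pC_q)^{\frac1{1+\theta}}\,d^{\frac\theta{1+\theta}} .
\]
In particular, $\beta\lesssim\iota^5\min\{T_2,C_2\}^{2/3}d^{1/3}$.
\end{theorem}
\begin{proof}
John's theorem gives $1\le T_pC_q\le d$. Take $L=\max\{2,\lfloor(d/(T_pC_q))^{1/(1+\theta)}\rfloor\}$. The bound of Lemma~\ref{lem:main} is then a number $\rho\ge1$ of the claimed order.

Let $S_t=\sum_{i\le t}\eps_ix_i$ be dyadic, and let $\tilde S_t=\sum_{i\le t}a_i\eps_ix_i$. Realize each $\eps_i$ by a Brownian motion run until it hits $\pm1$. If $\norm{S_t}\le1$ always, the interpolated martingales satisfy Condition~\ref{cond} by convexity, so $\E\norm{\tilde S_t}\le\rho$.

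We remove the boundedness assumption by the good-$\lambda$ argument of \citet{burkholder}. Write $S^*=\max_t\norm{S_t}$, fix $\lambda>0$, and put $\eta=1/(64\rho)$. Let $\mu_1$ and $\mu_2$ be the first times that $\norm{\tilde S_t}$ exceeds $\lambda$ and $2\lambda$. Let $\mu_3$ be the first time that $\norm{S_t}>\eta\lambda$ or $\norm{x_{t+1}}>2\eta\lambda$. Given $\F_{\mu_1}$, the increments of $S$ in $(\mu_1,\mu_2\wedge\mu_3]$ form a dyadic martingale bounded by $4\eta\lambda$. On the event $\{\tilde S^*>2\lambda,\ S^*\le\eta\lambda\}$, its transform has norm at least $(1-2\eta)\lambda$. By Markov's inequality,
\[
\Pr(\tilde S^*>2\lambda)\le\Pr(S^*>\eta\lambda)+\tfrac18\Pr(\tilde S^*>\lambda).
\]
Integrating against $\lambda\,d\lambda$ and applying Doob's inequality gives $\beta\lesssim\rho$. For the last claim, take $(p,q)=(2,\infty)$ or $(1,2)$.
\end{proof}

\begin{corollary}[Reweighting a norm-subGaussian sum]\label{cor:tail}
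Let $X_1,\dots,X_n$ be martingale differences whose sum is $\mathrm{nSG}(\sigma)$, and let $a_i\in[-1,1]$ be predictable. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Big\|\sum_{i=1}^na_iX_i\Big\|\lesssim\sigma\,\iota^5\,(T_pC_q)^{\frac1{1+\theta}}\,d^{\frac\theta{1+\theta}}\,\log^{3/2}\frac2\delta .
\]
\end{corollary}
\begin{proof}
The original sum has $L_m$ norm $O(\sigma\sqrt m)$, so the weighted sum has $L_m$ norm $O(\beta\sigma m^{3/2})$. Apply Markov's inequality with $m=2+\log(1/\delta)$.
\end{proof}

\section{Norms Attaining the Bound}\label{sec:lower}
We build a variation norm on a binary tree, in the tradition of \citet{james} and \citet{px}, and compress it to dimension $d$ by a Gaussian map. Random compression of triangular structures appears in \citet{sines} and \citet{alsv}. Here the compression must also preserve type and cotype.

Fix $0<\theta\le1/2$, and define $s\in(2,\infty]$ by $1/2-1/s=\theta$. Let $d$ be even. For a small absolute constant $c_0$, put
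\[
n=\lfloor c_0d^{\theta/(1+\theta)}\rfloor,\qquad L=\lceil d/n\rceil,\qquad\nu=n/\sqrt L ,
\]
and assume $n\ge2$. The implied constants in the lemmas below do not depend on $c_0$. Since $L\ge d^{1/(1+\theta)}$,
\begin{equation}\label{eq:param}
\nu\le\nu L^{1/s}=nL^{-\theta}\le c_0 .
\end{equation}

Let $\T$ be the binary tree of depth $n$. Write $|v|$ for the depth of a node, $\T_v$ for the set consisting of $v$ and its descendants, and $e_v$ for the basis vectors of $\R^{\T}$. For a leaf $\omega$, the \emph{path vector} $\pi_\omega$ is the sum of the $e_v$ from the root to $\omega$, inclusive. A \emph{subtree} is a nonempty set of nodes closed under taking ancestors. It is \emph{full} if it is also closed under taking siblings.

\begin{definition}
An \emph{atom} is one of the following vectors, together with its \emph{region}.
\begin{enumerate}
\item The vector $e_u$, with region $\T_u$.
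\item For a strict ancestor $u$ of $w$ and $\zeta\in\{\pm1\}$, the vector $\sum_{v\in[u,w)}\zeta^{|v|}(e_v-e_{v^+})$, with region $\T_u\setminus\T_w$. Here $v$ runs over the path from $u$ to the parent of $w$, and $v^+$ is the next node towards $w$.
\end{enumerate}
A family of atoms is \emph{disjoint} if its regions are pairwise disjoint.
\end{definition}
There are $e^{O(n)}$ atoms, and each has $|\phi|^2\le8n$. If a node lies in the support of an atom, then the node or its parent lies in the region. So in a disjoint family each node lies in at most two supports. Also $|\la\phi,\pi_\omega\ra|$ equals $1$ if $\omega$ lies in the region of $\phi$, and $0$ otherwise.

Let $\bP_+$ and $\bP_-$ project onto the first and last $d/2$ coordinates, and let $\J=\bP_+-\bP_-$. Let $\bG:\R^\T\to\R^d$ have independent columns, with $\bG e_v\sim N(0,\frac2d\bP_+)$ for even $|v|$ and $\bG e_v\sim N(0,\frac2d\bP_-)$ for odd $|v|$.

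\begin{lemma}\label{lem:random}
Some realization of $\bG$ has the following properties.
\begin{enumerate}
\item $|\la\bG a,\bG b\ra-\la a,b\ra|\lesssim\nu$ whenever each of $a,b$ is an atom or a path vector.
\item $\sum_\phi\la\bG\phi,y\ra^2\lesssim n|y|^2$ for every $y$ and every disjoint family of at most $L$ atoms.
\item For every $d\times d$ matrix $\A$, there is a full subtree $U$ with $O(d^3)$ nodes such that
\[
\E_g\max_\phi|\la\bG(\phi1_{U^c}),\A g\ra|\lesssim\nu\norm{\A}_F/\sqrt n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $\la\bG a,\bG b\ra$ has mean $\la a,b\ra$, and is a sum of $d$ independent terms with subexponential norm $O(n/d)$. Bernstein's inequality and a union bound over $e^{O(n)}$ pairs bound all deviations by $O(n^{3/2}/\sqrt d)=O(\nu)$ with probability $0.9$.

For a fixed disjoint family and unit vectors $y$ and $(b_\phi)$, the Gaussian variable $\la y,\bG\sum_\phi b_\phi\phi\ra$ has variance $O(n/d)$. There are $e^{O(nL)}=e^{O(d)}$ families, and the two spheres have $1/4$-nets of size $e^{O(d)}$. So part 2 holds with probability $0.9$.

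For part 3, call $\psi$ a \emph{tail} if $\psi=0$ or $\psi=\pm\phi1_{\T_v}$ for an atom $\phi$ and a node $v$. There are $e^{O(n)}$ tails, and $\phi1_{U^c}$ is a tail whenever $U$ is a subtree. Let $k=d^2$, let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and put
\[
\Phi=\E_{g_1,\dots,g_k}\max\Big\|\sum_{l\le k}(\bG\psi_l)g_l\trans\Big\|_F ,
\]
where the maximum is over $k$-tuples of tails with disjoint supports. Fix the $g_l$, such a tuple, and $\B$ with $\norm{\B}_F=1$. As a function of $\bG$, the sum $\sum_l\la\bG\psi_l,\B g_l\ra$ is Gaussian with variance $O(\gamma^2n/d)$, where $\gamma$ is the operator norm of the matrix $(g_1,\dots,g_k)$. We maximize over $e^{O(nk)}$ tuples and a $1/2$-net of at most $5^{k}$ matrices $\B$. Since $\E\gamma\le2\sqrt k$, this gives $\E_{\bG}\Phi\lesssim kn/\sqrt d$. By Markov's inequality we can fix $\bG$ satisfying parts 1 and 2 with $\Phi\lesssim kn/\sqrt d\lesssim k\nu/\sqrt n$.

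Given $\A$, let $h(U)=\E_g\max_\psi\la\bG\psi,\A g\ra$, where $\psi$ ranges over tails supported outside $U$. Start with $U_0=\{\text{root}\}$. Let $\psi_l$ maximize $\la\bG\psi,\A g_l\ra$ among tails supported outside $U_{l-1}$, and form $U_l$ by adding its support and all ancestors. The $\psi_l$ have disjoint supports, and $g_l$ is independent of $U_{l-1}$. Therefore
\[
\sum_{l\le k}\E h(U_{l-1})=\E\sum_{l\le k}\la\bG\psi_l,\A g_l\ra\le\norm{\A}_F\,\Phi .
\]
So some subtree $U$ with at most $1+nk$ nodes has $h(U)\le\norm{\A}_F\Phi/k$. Adding siblings makes it full and does not increase $h$.
\end{proof}

Fix this $\bG$, and define a norm on $\R^d$ by
\[
\norm{y}_0=\frac{|y|}{\sqrt n}+\Lambda(y),\qquad\Lambda(y)=\max\big\|(\la\bG\phi,y\ra)_\phi\big\|_{\ell_s},
\]
where the maximum is over disjoint families of at most $L$ atoms.

\begin{lemma}\label{lem:type}
The norm $\norm{\cdot}_0$ has $T_2\lesssim\sqrt\iota$.
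\end{lemma}
\begin{proof}
Let $\sum_i\norm{y_i}_0^2=1$, and let $Y$ be the sum of the $y_i$ with independent standard Gaussian coefficients. By Jensen's and Kahane's inequalities, it suffices to show $\E\norm{Y}_0\lesssim\sqrt\iota$. The vector $Y$ has the law of $\A g$ with $\norm{\A}_F^2\le n$, so $\E|Y|/\sqrt n\le1$. Take $U$ from Lemma~\ref{lem:random}, and define $\Lambda_U$ like $\Lambda$, with $\phi1_U$ in place of $\phi$. By \eqref{eq:param}, $\E\Lambda(Y)\le\E\Lambda_U(Y)+O(1)$.

We claim that $\Lambda_U\le2\Lambda$. If $\phi1_U$ is neither $0$ nor $\phi$, then the path of $\phi$ leaves $U$ after some node $v$, and $\phi1_U=\phi'\pm e_v$. Here $\phi'$ is zero or an atom with a smaller region. The node $v$ lies in the region of $\phi$, and it is a leaf of $U$ because $U$ is full. So over a disjoint family, the $\phi'$ and the unchanged atoms form one disjoint family, and the $e_v$ form another. This proves the claim. It also shows that there are only $O(|U|^2)$ distinct vectors $\phi1_U$.

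Let $\sigma_\phi$ be the standard deviation of $\la\bG(\phi1_U),Y\ra$, and let $K=\max_{\sigma_\phi>0}|\la\bG(\phi1_U),Y\ra|/\sigma_\phi$. Then $\E K\lesssim\sqrt\iota$. Since $s\ge2$, Minkowski's inequality gives $\norm{(\sigma_\phi)_\phi}_{\ell_s}\le(\sum_i\Lambda_U(y_i)^2)^{1/2}\le2$ on every disjoint family of at most $L$ atoms. Hence $\Lambda_U(Y)\le2K$.
\end{proof}

For cotype, we need a few disjoint families that serve many vectors at once.

\begin{lemma}\label{lem:dict}
Let $U$ be a subtree with $O(d^3)$ nodes. There is a set $\D$ of atoms, which is a union of $O(\iota^2)$ disjoint families $\D_j$, such that every atom supported in $U$ is a signed sum of $O(\iota^2)$ members of $\D$. Over any disjoint family, these sums use each member of $\D$ at most three times in total.
\end{lemma}
\begin{proof}
We use the heavy path decomposition of \citet{st}. Join each non-leaf node of $U$ to a child with the most descendants in $U$, and call all other edges light. This partitions $U$ into heavy paths, and every descending path has $O(\iota)$ light edges. For each heavy path $v_0,\dots,v_h$, put into $\D$ the atom $e_{v_0}$ and both atoms from $v_a$ to $v_b$ for every dyadic interval $[a,b)\subseteq[0,h)$. Group the atoms by their kind, by $\zeta$, by $b-a$, and by the number of light edges above $v_0$. Two distinct top nodes with the same number of light edges above them are incomparable, so each group is disjoint.

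Split an atom of the second kind into stretches along heavy paths and light edges. A stretch is a sum of $O(\iota)$ dyadic atoms. A light edge contributes $\pm(e_v-e_{v^+})$, where $e_{v^+}\in\D$. The atoms of a disjoint family share no edges, so these two uses occur at most once for each member of $\D$.

It remains to express the vectors $e_v$ that come from light edges and from atoms of the first kind. If $v$ lies on the heavy path $v_0,\dots,v_h$, write $e_v=e_{v_0}-(e_{v_0}-e_v)$, and split the bracket into $O(\iota)$ dyadic atoms with $\zeta=1$. In both cases the region of the original atom contains $v_h$. So over a disjoint family this happens at most once for each heavy path.
\end{proof}

\begin{lemma}\label{lem:cotype}
The norm $\norm{\cdot}_0$ has $C_s\lesssim\iota^5$.
\end{lemma}
\begin{proof}
We may assume $s<\infty$. Take vectors with $\norm{y_1}_0\ge\norm{y_2}_0\ge\cdots$, and let $\lambda^2=\E\norm{\sum_i\eps_iy_i}_0^2$. Then $\sum_i|y_i|^2\le n\lambda^2$, which handles the Euclidean term of the norm. Part 2 of Lemma~\ref{lem:random} gives $\sum_i\norm{y_i}_0^2\lesssim n^2\lambda^2$. Hence $(\sum_{i>L}\norm{y_i}_0^s)^{1/s}\lesssim L^{-\theta}n\lambda\le\lambda$. It remains to bound $(\sum_{i\le L}\Lambda(y_i)^s)^{1/s}$.

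The maximizing families of $y_1,\dots,y_L$ are supported in a subtree with at most $L^2(n+1)$ nodes. Apply Lemma~\ref{lem:dict} to it, and write $b_{i\phi}=\la\bG\phi,y_i\ra$. By H\"older's inequality, there are sets $I_{ij}\subseteq\D_j$ of size $O(\iota^2L)$ with
\[
\Lambda(y_i)\lesssim\iota^2\sum_j\Big(\sum_{\phi\in I_{ij}}|b_{i\phi}|^s\Big)^{1/s}.
\]
So it suffices to show, for each $j$, that the array $(b_{i\phi})_{i\le L,\,\phi\in I_{ij}}$ has $\ell_s$ norm $O(\iota\lambda)$.

Let $\sigma_\phi=(\sum_ib_{i\phi}^2)^{1/2}$. Let $F$ consist of the $L$ atoms of $\D_j$ with the largest $\sigma_\phi$, or all of them if there are fewer. Since $F$ is a disjoint family, Khintchine's and Jensen's inequalities give
\[
\norm{(\sigma_\phi)_{\phi\in F}}_{\ell_s}\lesssim\E\Lambda\Big(\sum_i\eps_iy_i\Big)\le\lambda .
\]
As $s\ge2$, the part of the array with $\phi\in F$ has $\ell_s$ norm $O(\lambda)$. The remaining part has $\ell_\infty$ norm $O(\lambda L^{-1/s})$ by the choice of $F$. Its $\ell_2$ norm is $O(\iota n\lambda)=O(\iota\lambda L^\theta)$, by part 2 of Lemma~\ref{lem:random} applied to $O(\iota^2)$ pieces of each $I_{ij}$. Since $1-2/s=2\theta$, its $\ell_s$ norm is at most a constant times
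\[
(\lambda L^{-1/s})^{2\theta}(\iota\lambda L^\theta)^{2/s}\le\iota\lambda .\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le p\le2\le q\le\infty$ with $\theta=1/p-1/q\le1/2$. For every $d$, there is a norm on $\R^d$ with
\[
T_p\lesssim\iota^6,\qquad C_q\lesssim\iota^6,\qquad\beta\gtrsim d^{\frac\theta{1+\theta}} .
\]
The last bound is witnessed by a bounded martingale and the weights $a_t=(-1)^t$.
\end{theorem}
\begin{proof}
If $d^{\theta/(1+\theta)}$ is below an absolute constant, take the Euclidean norm. Otherwise it suffices to construct a space of dimension $2d$ for even $d$ with $n\ge2$, since we can add a Euclidean summand.

\emph{The martingale.} For a leaf $\omega$, let $x_\omega=\bG\pi_\omega$ and $f_\omega=\J x_\omega$. In a disjoint family, at most one atom has $\la\phi,\pi_\omega\ra\ne0$. So part 1 of Lemma~\ref{lem:random} and \eqref{eq:param} give $\norm{x_\omega}_0\lesssim1$. If $\phi$ is the atom from the root to $\omega$ with $\zeta=-1$, then
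\[
f_\omega=\bG\sum_{v\in[\text{root},\omega]}(-1)^{|v|}e_v=\tfrac12\bG\big(\phi+e_{\text{root}}+(-1)^ne_\omega\big).
\]
Hence $\norm{f_\omega}_{0,*}\le3/2$. Moreover, if $\omega\wedge\omega'$ is the last common ancestor of two leaves, then
\[
\la f_\omega,x_{\omega'}\ra=1\{|\omega\wedge\omega'|\text{ is even}\}+O(\nu).
\]
Choose $\omega$ uniformly, and let $M_t$ be the conditional mean of $x_\omega$ given its first $t$ steps. Then $\la f_\omega,M_t\ra=m_t+O(\nu)$, where $m_t$ is the probability that $|\omega\wedge\omega'|$ is even for a uniform $\omega'$ sharing these $t$ steps. We have $m_t\ge1/2$ for even $t$ and $m_t\le1/2$ for odd $t$. Also $m_{t-1}=(m_t+1\{t\text{ is odd}\})/2$. Thus $(-1)^t(m_t-m_{t-1})\ge1/4$. If $c_0$ is small enough, then for every $\omega$,
\[
\Big\la f_\omega,\sum_{t=1}^n(-1)^t(M_t-M_{t-1})\Big\ra\ge n/8 .
\]
Consequently $\beta\gtrsim n$ for any norm with $\norm{x_\omega}\lesssim1$ and $\norm{f_\omega}_*\lesssim1$ for all $\omega$.

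\emph{The norm.} The norm $\norm{\cdot}_0$ satisfies these two bounds. So does $\norm{y}_1=\norm{\J y}_{0,*}$, because $\J$ exchanges $x_\omega$ and $f_\omega$. By Lemmas~\ref{lem:type} and~\ref{lem:cotype} and Theorem~\ref{thm:pisier}, the norm $\norm{\cdot}_0$ has type $2$ and its dual has type $s'$, with constants $O(\iota^6)$. Here $1/s'=1/2+\theta$. For $\norm{\cdot}_1$ the two types are exchanged.

Complexify both norms, and take their complex interpolation space with parameter $\alpha\in[0,1]$ given by $1/p=1/2+\alpha\theta$. It has real dimension $2d$. Complex interpolation interpolates operator bounds, and commutes with duality and with vector-valued $L_m$ spaces \citep{bl}. So the bounds on $x_\omega$ and $f_\omega$ persist. Interpolating the map $(y_i)\mapsto\sum_i\eps_iy_i$ shows that the space has type $p$, and that its dual has type $q'$ with $1/q'=1/2+(1-\alpha)\theta$. Both constants are $O(\iota^6)$. Finally, $C_q$ is always at most the type $q'$ constant of the dual.
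\end{proof}

\section{Conclusion}\label{sec:conc}
For norms whose type $p$ and cotype $q$ constants are polylogarithmic, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify the worst UMD constant as $d^{\theta/(1+\theta)}$, up to logarithms, whenever $\theta\le1/2$. The extremal martingale is bounded and its transform is large on every path, so the power of $d$ in Corollary~\ref{cor:tail} is also optimal in this range. We have not tried to optimize the logarithms.

For $\theta>1/2$ we do not determine the exponent: it lies between $1/3$ and $\theta/(1+\theta)$. In particular, the largest UMD constant over all norms on $\R^d$ lies between a constant times $d^{1/3}$ and $\sqrt d$. This gap is related to a classical problem. Conjugate harmonic functions of planar Brownian motion have equal quadratic variation. Applying this to the translates of a sine polynomial in the supremum norm, a bound $\E\norm{Z}\lesssim d^{\gamma}$ under Condition~\ref{cond} for all norms would give $\sup_x|\sum_{k\le d}\sin(\lambda_kx)|\gtrsim d^{1-\gamma}$ for all distinct positive integers $\lambda_k$. With $\gamma=1/3$, this would match the $O(d^{2/3})$ construction of \citet{sines}.

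\end{document}
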